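# A hybrid semismooth quasi-Newton method with large initial operator error: Theory and applications

Claude

*Autonomous unpublished manuscript*

The hybrid semismooth quasi-Newton method of Mannel and Rund is known to converge locally q-superlinearly if the error of its initial operator is compact and small. We remove the smallness requirement by adding a repair step to the method. Under the same assumptions on the equation, the repaired method converges locally q-superlinearly for every initial operator with compact error. It performs finitely many repairs and then coincides with the original method. The radius of convergence is independent of the initial operator if the image space is a Hilbert space or the smooth part has a Hölder continuous derivative. If the semismoothness remainders are square summable, we also obtain a rate in terms of the approximation numbers of the initial error. Two examples show that the unrepaired method can fail when this error is large.

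For a class of regularized optimization problems we give a globalized variant. On a sparse, box-constrained control problem for the heat equation it converges q-superlinearly from every starting point and every compact initial operator, including zero. The error is at most $(C/\sqrt k)^k$, with $C$ depending on the run. The same holds for a semilinear elliptic control problem whenever the iterates accumulate at a regular root.

**Keywords:** Broyden's method, semismooth Newton methods, superlinear convergence, compact operators, optimal control

## 1. Introduction

We study equations

$$H(q):=F(G(q))+\hat G(q)=0 \tag{P}$$

with a smooth map $F:U\to V$ and semismooth maps $G:Q\to U$ and $\hat G:Q\to V$. The spaces $Q$ and $V$ are Banach spaces and $U$ is a Hilbert space. The hybrid method of Mannel and Rund [8, 9] linearizes $G$ and $\hat G$ by generalized derivatives and approximates $F'$ by Broyden operators $B_k$.

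Their main theorem [8, Theorem 2.1] concerns a regular root $\bar q$ with $\bar u=G(\bar q)$. It gives q-superlinear convergence under three conditions on the starting data:

(a) $\|q^0-\bar q\|$ is small;

(b) $\|B_0-F'(\bar u)\|$ is small;

(c) $B_0-F'(\bar u)$ is compact.

Condition (b) separates this theory from the use of the method. The experiments in [8] favor $B_0=0$, and for this choice (b) restricts the problem to be solved. We show that (b) can be dropped if the method is supplemented by a *repair step*, in which the iterate is kept and only $B_k$ is updated. For the two control problems analyzed in [8] we dispense with (a) as well.

A test for residual decrease does not achieve this. The step $s^k$ is computed from the action of $B_k$ on $M_ks^k$, where $M_k\in\partial G(q^k)$, but $B_k$ is corrected along $G(q^{k+1})-G(q^k)$. At a kink of $G$ these directions differ. In Example 2 the residual decreases by an arbitrarily small fixed factor in every step, $B_k$ never changes, and the convergence is only linear. We prove that, for compact errors, such behavior requires the Newton operators to become nearly singular, and that finitely many additional secant updates prevent it.

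Han and Sun [2] analyzed a finite-dimensional precursor of the hybrid method. For smooth equations in Hilbert spaces, the role of compactness was worked out by Sachs [14], Griewank [1], and Kelley and Sachs [4]. Griewank also related the speed of convergence to the essential norm and the singular values of the initial error. Local bounds of the form $(C/\sqrt k)^k$ for smooth systems with a small initial error are given in [7].

In $\mathbb R^n$, several safeguarded methods need no accurate initial matrix. These include the methods of Powell [13] and of Moré and Trangenstein [10] for smooth systems, and the smoothing method of Li and Fukushima [6] for semismooth systems. The idea of spending iterations on the Jacobian approximation goes back to [13], and rejected trial points are also exploited in [3]. Closest to our global result is the work of Ouyang and Milzarek [11], continued in [17]. It proves global and superlinear convergence of a normal map method with BFGS updates in $\mathbb R^n$, under a strengthened second order condition. The explicit global rates in [3, 16] are finite-dimensional too. So is the superlinear convergence theorem for Broyden directions in the Hilbert space scheme [15]. We know of no earlier result that removes (b) for (P) in infinite dimensions.

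Our contributions are

- local q-superlinear convergence of the repaired method without (b), with finitely many repairs (Theorem 2.2);
- a criterion for superlinear convergence of the original method, with a rate, that allows compact errors of any size (Theorem 2.3);
- global convergence results for regularized optimization problems and for the control problems of [8] (Theorems 4.2, 4.4 and 4.5).

Section 2 states the algorithms and the local results, and Section 3 proves them. Section 4 contains the applications and Section 5 concludes. The counterexamples are in Appendix A.

## 2. Setting, algorithms and convergence results

All spaces are real. We omit the index of a norm when the space is clear.

### 2.1. Setting and algorithms

Fix $0<\sigma_{\min}\le\sigma_{\max}<2$ and put

$$\chi:=\min\{\sigma(2-\sigma):\sigma\in[\sigma_{\min},\sigma_{\max}]\}\in(0,1].$$

At an iterate $q^k$ we choose $M_k\in\partial G(q^k)$, $\hat M_k\in\partial\hat G(q^k)$ and $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$, and we write

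$$u^k:=G(q^k),\qquad \tilde M_k:=B_kM_k+\hat M_k .$$

The Broyden update along $d^k\in U$ is

$$B_{k+1}:=B_k+\sigma_k\big(F(u^k+d^k)-F(u^k)-B_kd^k\big)\frac{(d^k,\cdot)_U}{\|d^k\|^2},\tag{1}$$

with $B_{k+1}:=B_k$ if $d^k=0$.

**Algorithm 1: Hybrid method [8, 9].** Given $q^0\in Q$ and $B_0\in\mathcal L(U,V)$, repeat the following while $H(q^k)\ne0$. Solve $\tilde M_ks^k=-H(q^k)$, set $q^{k+1}:=q^k+s^k$ and $d^k:=u^{k+1}-u^k$, and apply (1).

The repaired method measures progress by a function $\rho:Q\to[0,\infty)$, typically $\rho=\|H(\cdot)\|$. We write $\rho_k:=\rho(q^k)$.

**Algorithm 2: Hybrid method with repair steps.** Given $q^0$, $B_0$, $\theta\in(0,1)$ and $\tau>0$, set $\mu_0:=\tau\sqrt{\rho_0}$ and $n_0:=0$. For $k=0,1,2,\dots$:

1. If $H(q^k)=0$, stop.
2. If some $s\in Q$ satisfies $\|\tilde M_ks\|<\mu_k\|s\|$, let $s^k$ be such a vector and go to line 5.
3. Solve $\tilde M_ks^k=-H(q^k)$. If $\tau\|s^k\|>\sqrt{\rho_k}$ or $\rho(q^k+s^k)>\theta\rho_k$, go to line 5.
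4. *Regular step.* Set $q^{k+1}:=q^k+s^k$, $d^k:=u^{k+1}-u^k$, $\mu_{k+1}:=\mu_k$ and $n_{k+1}:=n_k$. Go to line 6.
5. *Repair.* Set $q^{k+1}:=q^k$, $d^k:=2^{-n_k}\rho_kM_ks^k/\|s^k\|$, $\mu_{k+1}:=\tau\sqrt{\rho_{k+1}}$ and $n_{k+1}:=n_k+1$.
6. Apply (1).

A regular step is an iteration of Algorithm 1, and $n_k$ counts the repairs. For $\rho=\|H(\cdot)\|$, a regular step needs one new value of $F$ and a repair at most two.

The additional work lies in line 2, which we assume can be carried out exactly, like the linear solve. It involves no evaluation of $F$. If $Q=V$ is a Hilbert space, $\hat M_k$ is a multiple of the identity and $B_0=0$, then $B_kM_k$ has rank at most $k$, and line 2 reduces to a singular value problem of size at most $2k$.

### 2.2. Assumptions and main results

We use the hypotheses of [8, Assumption 1], with the definitions written out.

**Assumption 1.** *The point $\bar q$ is a root of $H$. With $\bar u:=G(\bar q)$, there are $J=F'(\bar u)\in\mathcal L(U,V)$ and $C_M,C_F,\eta,\kappa>0$ such that:*

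- *The sets $\partial G(q)\subset\mathcal L(Q,U)$ are nonempty, and*
$$\sup_{M\in\partial G(q)}\|G(q)-G(\bar q)-M(q-\bar q)\|=o(\|q-\bar q\|)\quad\text{as }q\to\bar q.$$
*The same holds for $\hat G$ and $\partial\hat G(q)\subset\mathcal L(Q,V)$.*
- *For $q$ near $\bar q$, every $M\in\partial G(q)$ satisfies $\|M\|\le C_M$.*
- *For $v,w$ near $\bar u$,*
$$\|F(v)-F(w)-J(v-w)\|\le C_F\max\{\|v-\bar u\|,\|w-\bar u\|\}^\eta\|v-w\|.\tag{2}$$
- *For $q$ near $\bar q$, every $A\in\partial H(q):=J\,\partial G(q)+\partial\hat G(q)$ is invertible with $\|A^{-1}\|\le\kappa$.*

We call such a root *regular*. For $e=q-\bar q$ and $A=JM+\hat M\in\partial H(q)$ we have

$$\begin{aligned}H(q)-Ae={}&\big[F(G(q))-F(\bar u)-J(G(q)-\bar u)\big]\\&+J\big[G(q)-\bar u-Me\big]+\big[\hat G(q)-\hat G(\bar q)-\hat Me\big].\end{aligned}\tag{3}$$

With $L_G:=C_M+1$ we therefore obtain, near $\bar q$,

$$\|G(q)-\bar u\|\le L_G\|e\|,\qquad \sup_{A\in\partial H(q)}\|H(q)-Ae\|=o(\|e\|),\qquad \|e\|\le2\kappa\|H(q)\|.\tag{4}$$

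We call $\rho$ an *error indicator* if there is $c\ge1$ such that, near $\bar q$,

$$c^{-1}\|q-\bar q\|\le\rho(q)\le c\|q-\bar q\|.\tag{5}$$

The existence of such a function is not an additional hypothesis.

**Lemma 2.1.** *Let Assumption 1 hold. If $\|\hat G(q)-\hat G(\bar q)\|=O(\|q-\bar q\|)$, then $\|H(\cdot)\|$ is an error indicator. In all cases, an error indicator is given by*
$$\rho(q):=\inf\{\|h\|+\|H(q)-\hat Mh\|:\ h\in Q,\ \hat M\in\partial\hat G(q)\}.$$

*Proof.* The first claim follows from (2) and (4). For the second, the choice $h=e$ gives the upper bound, since $H(q)-\hat Me=JMe+o(\|e\|)$. For arbitrary $h$ and $\hat M$ we have
$$A(e-h)=(Ae-H(q))+(H(q)-\hat Mh)-JMh.$$
Near $\bar q$ this yields $\frac12\|e\|\le(1+\kappa C_M\|J\|)\|h\|+\kappa\|H(q)-\hat Mh\|$. □

For $E\in\mathcal L(U,V)$, the approximation numbers and the essential norm are

$$a_i(E):=\inf\{\|E-K\|:\operatorname{rank}K<i\},\qquad \|E\|_e:=\lim_{i\to\infty}a_i(E).$$

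Since $U$ is a Hilbert space, $\|E\|_e=0$ exactly if $E$ is compact.

The following theorem is our main result. It holds for all admissible choices of $M_k$, $\hat M_k$, $\sigma_k$ and $s^k$.

**Theorem 2.2.** *Let Assumption 1 hold, let $\rho$ be an error indicator, and fix $\theta\in(0,1)$ and $\tau>0$.*

1) *For every $B_0\in\mathcal L(U,V)$ with $B_0-J$ compact there is $\delta>0$ with the following property. If $\|q^0-\bar q\|<\delta$, then Algorithm 2 is well-defined and performs finitely many repairs, and its iterates either reach $\bar q$ or converge to $\bar q$ q-superlinearly.*

2) *If $V$ is a Hilbert space, or if $F$ has a Hölder continuous Fréchet derivative near $\bar u$, then a single $\delta$ serves for all these $B_0$.*

3) *There is $\varepsilon>0$ such that 1) and 2) hold for all $B_0$ with $\|B_0-J\|_e<\varepsilon$, with r-linear in place of q-superlinear convergence. If $a_{m+1}(B_0-J)<\varepsilon$, then $\delta$ in 1) can be chosen such that at most $m\|B_0-J\|^2/(\chi\varepsilon^2)$ repairs occur.*

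4) *For every $\beta\in(0,1)$ there are $\delta',\varepsilon'>0$ such that no repair occurs if $\|q^0-\bar q\|<\delta'$ and $\|B_0-J\|<\varepsilon'$. The convergence is then q-linear with rate $\beta$, and q-superlinear if $B_0-J$ is compact.*

**Remark 1.** In part 4), Algorithms 1 and 2 coincide. For $\sigma_{\min},\sigma_{\max}\in(0,2)$, Theorem 2.2 thus contains the convergence statement of [8, Theorem 2.1].

The second result applies to Algorithm 1 itself. We write $e^k:=q^k-\bar q$ and denote the relative semismoothness remainders by

$$\omega_k:=\frac{\|G(q^k)-\bar u-M_ke^k\|+\|\hat G(q^k)-\hat G(\bar q)-\hat M_ke^k\|}{\|e^k\|}.$$

**Theorem 2.3.** *Let Assumption 1 hold and let $B_0-J$ be compact. Consider an infinite run of Algorithm 1, where for finitely many $k$ the choice of $q^{k+1}$ and $d^k$ may be arbitrary. Suppose that $q^k\to\bar q$ r-linearly, and that there is $\mu>0$ with $\|\tilde M_kh\|\ge\mu\|h\|$ for all $h\in Q$ and all large $k$. Then:*

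1) *The convergence is q-superlinear.*

2) *If $\sum_k\omega_k^2<\infty$, then there is $C>0$, depending on the run, such that for all $k\ge1$*
$$\|q^k-\bar q\|\le\Big(\frac{C\Lambda_k}{\sqrt k}\Big)^k,\qquad \Lambda_k:=1+\sum_{i=1}^k\frac{a_i(B_0-J)}{\sqrt i}.\tag{6}$$

**Remark 2.** The infinite runs of Theorem 2.2 with compact error satisfy the standing hypotheses of Theorem 2.3. The condition in 2) holds if $\omega_k=O(\|e^k\|^\alpha)$ for some $\alpha>0$, and also in the setting of Lemma 4.3, part 2). If $a_i(B_0-J)=O(i^{-p})$, then the bound in (6) becomes $(Ck^{-p})^k$ for $0<p<\frac12$ and $(C/\sqrt k)^k$ for $p>\frac12$.

## 3. Convergence analysis

### 3.1. The Broyden recursion

Let $E_k:=B_k-J$. For $d^k\neq0$ set

$$v^k:=\frac{d^k}{\|d^k\|},\qquad \nu^k:=\frac{F(u^k+d^k)-F(u^k)-Jd^k}{\|d^k\|},$$

and let both vanish if $d^k=0$. Then (1) reads

$$E_{k+1}=E_kT_k+D_k,\qquad T_k:=I-\sigma_kv^k(v^k,\cdot)_U,\qquad D_k:=\sigma_k\nu^k(v^k,\cdot)_U.\tag{7}$$

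The $T_k$ are self-adjoint with $\|T_k\|\le1$. Since the updates have finite rank, $\|E_k\|_e=\|E_0\|_e$.

For $k\ge j$ define $w^{j,k}:=T_j\cdots T_{k-1}v^k$, so that $w^{k,k}=v^k$ and $\|w^{j,k}\|\le1$. Iterating (7) gives

$$E_kv^k=E_jw^{j,k}+\sum_{i=j}^{k-1}D_iw^{i+1,k}.\tag{8}$$

The next two lemmas put classical arguments for Broyden's update, cf. [1, 4, 14], into a form that suits a Banach space $V$.

**Lemma 3.1.** *Let $E\in\mathcal L(U,V)$ and $j\ge0$.*

1) *If $\operatorname{rank}E\le m$, then $\sum_{k\ge j}\|Ew^{j,k}\|^2\le m\|E\|^2/\chi$.*

2) *If $a_{m+1}(E)<\varepsilon$, then $\|Ew^{j,k}\|>2\varepsilon$ for at most $m\|E\|^2/(\chi\varepsilon^2)$ indices $k$.*

3) *There is $C=C(\chi)$ such that every set $S$ of $n$ indices $k\ge j$ satisfies*
$$\Big(\sum_{k\in S}\|Ew^{j,k}\|^2\Big)^{1/2}\le C\sum_{i=1}^n\frac{a_i(E)}{\sqrt i}.$$

*Proof.* **Proof of 1):** For $x\in U$ let $x_j:=x$ and $x_{k+1}:=T_kx_k$. Then $(x,w^{j,k})=(x_k,v^k)$ and
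$$\|x_{k+1}\|^2=\|x_k\|^2-\sigma_k(2-\sigma_k)(x_k,v^k)^2.$$
Hence $\sum_{k\ge j}(x,w^{j,k})^2\le\|x\|^2/\chi$. Summing over an orthonormal basis of $(\ker E)^\perp$ proves the claim.

**Proof of 2):** Choose $K$ of rank at most $m$ with $\|E-K\|<\varepsilon$, and let $P$ be the orthogonal projection onto $(\ker K)^\perp$. Then $\|E(I-P)\|<\varepsilon$. Thus $\|Ew^{j,k}\|>2\varepsilon$ implies $\|EPw^{j,k}\|>\varepsilon$. Now apply 1) to $EP$.

**Proof of 3):** We use the usual dyadic decomposition. Let $2^L\le n<2^{L+1}$ and $t>0$. For $0\le l\le L$ choose $K_l$ of rank less than $2^l$ with $\|E-K_l\|\le a_{2^l}(E)+t$. In particular $K_0=0$, so
$$E=\sum_{l=1}^L(K_l-K_{l-1})+(E-K_L).$$
The difference $K_l-K_{l-1}$ has rank at most $2^{l+1}$ and norm at most $2(a_{2^{l-1}}(E)+t)$. We apply 1) to these differences and bound the contribution of the last term by $\sqrt n\,\|E-K_L\|$. As $t\to0$, this gives the bound $C\sum_{l=0}^L2^{l/2}a_{2^l}(E)$. By monotonicity of the $a_i$, the last sum is at most $2\sum_{i\le n}a_i(E)/\sqrt i$. □

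**Lemma 3.2.** *Suppose that $E_{k+1}=E_kT_k+D_k$ for arbitrary operators $E_k,D_k\in\mathcal L(U,V)$ with $\sum_k\|D_k\|<\infty$. Then $(E_k)$ is bounded and*
$$\limsup_{k\to\infty}\|E_kv^k\|\le\liminf_{k\to\infty}\|E_k\|_e.$$

*Proof.* Boundedness follows from $\|T_k\|\le1$. By Lemma 3.1, $Kw^{j,k}\to0$ as $k\to\infty$ whenever $K$ has finite rank. Hence (8) gives $\limsup_k\|E_kv^k\|\le\|E_j\|_e+\sum_{i\ge j}\|D_i\|$ for every $j$. □

### 3.2. From linear to superlinear convergence

Lemma 3.2 controls $E_k$ along $u^{k+1}-u^k$, whereas the error of the step involves $E_kM_ks^k$. If $E_k$ is large, the difference cannot be absorbed. We therefore estimate $E_k(u^k-\bar u)$ instead, by summing over all later iterations.

*Proof of Theorem 2.3.* Put $\xi_k:=\|e^k\|>0$. All estimates below are for sufficiently large $k$.

**Proof of 1):** By (2) and (4) we have $\|\nu^k\|\le C(\xi_k+\xi_{k+1})^\eta$, which is summable. By Lemma 3.2, $(E_k)$ is bounded and
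$$\pi_k:=\|E_kv^k\|+\|\nu^k\|\to0.$$
Moreover, $\|E_{k+1}-E_k\|\le2\pi_k$ by (7).

The vectors $z^k:=E_k(u^k-\bar u)$ tend to zero and satisfy
$$z^{k+1}-z^k=E_kd^k+(E_{k+1}-E_k)(u^{k+1}-\bar u).$$
Consequently,
$$\|z^k\|\le3L_G\sum_{j\ge k}\pi_j(\xi_j+\xi_{j+1}).$$

With $A_k:=JM_k+\hat M_k$, the equation for $s^k$ gives
$$\tilde M_ke^{k+1}=\tilde M_ke^k-H(q^k)=z^k-E_k(u^k-\bar u-M_ke^k)+\big(A_ke^k-H(q^k)\big).$$
By (3), the last two terms are bounded by $C(\omega_k+\xi_k^\eta)\xi_k$. The lower bound for $\tilde M_k$ now yields

$$\xi_{k+1}\le\sum_{j\ge k}b_j(\xi_j+\xi_{j+1}),\qquad b_j:=C(\pi_j+\omega_j+\xi_j^\eta)\to0.\tag{9}$$

Choose $\lambda\in(0,1)$ with $\xi_k/\lambda^k\to0$, and put
$$X_k:=\max_{j\ge k}\xi_j/\lambda^j,\qquad \bar b_k:=\sup_{j\ge k}b_j.$$
Applying (9) at each index $i\ge k$ gives $\xi_{i+1}\le2\bar b_kX_k\lambda^i/(1-\lambda)$. Hence
$$X_{k+1}\le\frac{2\bar b_k}{\lambda(1-\lambda)}X_k<X_k.$$
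The maximum defining $X_k$ is therefore attained at $j=k$. It follows that $\xi_{k+1}/\xi_k\le2\bar b_k/(1-\lambda)\to0$.

**Proof of 2):** We apply Minkowski's inequality to (8) with $j=0$. Part 3) of Lemma 3.1 bounds the term with $E_0$, and part 1) bounds the terms with $D_i$, which have rank at most one. For every set $S$ of $n$ indices this gives
$$\Big(\sum_{k\in S}\|E_kv^k\|^2\Big)^{1/2}\le C\Lambda_n+\chi^{-1/2}\sum_i\|D_i\|\le C'\Lambda_n.$$
The other terms in $b_k$ are square summable. By the Cauchy–Schwarz inequality, $\sum_{k\in S}b_k\le C\sqrt n\,\Lambda_n$.

Choose $k_0\ge1$ such that (9) and $\xi_{k+1}\le\xi_k/2$ hold for $k\ge k_0$. Then $\xi_{k+1}/\xi_k\le2\sum_{i\ge0}2^{-i}b_{k+i}$, and therefore
$$\sum_{k=k_0}^{k_0+n-1}\frac{\xi_{k+1}}{\xi_k}\le C\sqrt n\,\Lambda_n$$
with some $C\ge1$. The inequality of arithmetic and geometric means gives $\xi_{k_0+n}\le(C\Lambda_n/\sqrt n)^n\xi_{k_0}$. For $k=k_0+n\ge2k_0$ we deduce
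$$\xi_k\le\xi_{k_0}k^{k_0/2}\big(\sqrt2\,C\Lambda_k/\sqrt k\big)^k.$$
Enlarging $C$ proves (6). □

### 3.3. Finiteness of the number of repairs

Let Assumption 1 hold and let $\rho$ be an error indicator. Choose $r>0$ such that (5), the inequalities in (4), and the bounds involving $C_M$ and $\kappa$ hold for $\|q-\bar q\|\le r$. Fix $\beta\in(0,\theta/c^2]$ and put

$$\varepsilon:=\frac{\chi\beta}{64\,\kappa C_M}.$$

Given $\rho_*>0$, we call iteration $k$ *local* if
$$\|e^k\|\le r,\qquad \rho_k\le\rho_*,\qquad \mu_k\le\tau\sqrt{\rho_*}.$$
Note that $(\rho_k)$ is nonincreasing and $\mu_k\ge\tau\sqrt{\rho_k}$. By (4), a local iteration can stop only at $\bar q$.

The next lemma shows that every local repair finds a direction in which $B_k$ is wrong by a fixed amount.

**Lemma 3.3.** *There is $C_1>0$ such that the following holds for all sufficiently small $\rho_*$, independently of $(q^0,B_0)$. If $\|E_0\|_e<\varepsilon$, iteration $k$ is local and $q^k\ne\bar q$, then this iteration is well-defined, and:*

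1) *Iteration $k+1$ is local.*

2) *We have $\|d^k\|\le C_1\rho_k$ and $\|\nu^k\|\le C_1\rho_k^\eta\le\varepsilon$.*

3) *If iteration $k$ is a repair, then $\|E_kv^k\|>16\varepsilon/\chi$.*

4) *If $\|E_k\|\le16\varepsilon/\chi$, then iteration $k$ is a regular step and $\|e^{k+1}\|\le\beta\|e^k\|$.*

*Proof.* Take $\rho_*$ so small that
$$c\rho_*+\sqrt{\rho_*}/\tau\le r,\qquad 2\tau c\sqrt{\rho_*}\le1,\qquad 2\tau\kappa\sqrt{\rho_*}\le1,$$
and that $\kappa\|H(q)-A(q-\bar q)\|\le\frac\beta4\|q-\bar q\|$ for $\|q-\bar q\|\le c\rho_*$ and $A\in\partial H(q)$.

Write $E_k=K+R$, where $K$ has finite rank and $\|R\|<\varepsilon$. With $A_k=JM_k+\hat M_k$, the operator $A_k+RM_k$ is invertible because $\kappa\varepsilon C_M<1$. Hence $\tilde M_k$ is a Fredholm operator of index zero. If line 3 is reached, then $\tilde M_k$ is injective, since $\mu_k>0$, and therefore invertible.

**Proof of 1) and 2):** For a repair, 1) is immediate. For a regular step it follows from $\|e^{k+1}\|\le c\rho_k+\sqrt{\rho_k}/\tau\le r$, and (5) then gives $\|e^{k+1}\|\le c\rho_k$. In both cases $u^k$ and $u^k+d^k$ lie within distance $(L_Gc+C_M)\rho_k$ of $\bar u$. For small $\rho_*$, part 2) follows from (2).

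**Proof of 3) and 4):** Suppose that

$$\|E_kM_ks^k\|\le(16\varepsilon/\chi)\|M_ks^k\|.\tag{10}$$

Then $\kappa\|E_kM_ks^k\|\le\frac\beta4\|s^k\|$. This gives
$$\|\tilde M_ks^k\|\ge\frac{3}{4\kappa}\|s^k\|\ge\mu_k\|s^k\|,$$
so $s^k$ was computed in line 3. From $A_k(e^k+s^k)=A_ke^k-H(q^k)-E_kM_ks^k$ we obtain
$$\|e^k+s^k\|\le\tfrac\beta4\big(\|e^k\|+\|s^k\|\big)\le\tfrac\beta2\|e^k\|+\tfrac\beta4\|e^k+s^k\|.$$
Thus $\|e^k+s^k\|\le\beta\|e^k\|$. It follows that
$$\tau\|s^k\|\le2\tau c\rho_k\le\sqrt{\rho_k},\qquad \rho(q^k+s^k)\le c^2\beta\rho_k\le\theta\rho_k.$$
The step is therefore regular, which proves 4). In a repair, (10) must fail. Then $M_ks^k\ne0$ and $v^k=M_ks^k/\|M_ks^k\|$, which proves 3). □

For use in Section 4, the next lemma also admits *jumps*. These are repairs in which $q^{k+1}:=q^k$ is replaced by some point with $\rho(q^{k+1})\le\theta\rho_k$. Parts 2) and 3) of Lemma 3.3 are not affected by this change.

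**Lemma 3.4.** *Let $F$ have a Hölder continuous derivative near $\bar u$, and let $\rho_*$ be sufficiently small, independently of $(q^0,B_0)$. Consider a run, possibly with jumps, for which $\|E_0\|_e<\varepsilon$ and all iterations from some index on are local. Then it contains finitely many repairs.*

*Proof.* We consider only the local tail of an infinite run. Let $\alpha$ be the Hölder exponent. For small $\rho_*$, the points $u^k$ and $u^k+d^k$ lie in a ball on which $F'$ is Hölder continuous and $\|F'(\cdot)-J\|\le\varepsilon$.

The operators $\hat E_k:=B_k-F'(u^k)$ satisfy $\hat E_{k+1}=\hat E_kT_k+\hat D_k$ with
$$\hat D_k=\sigma_k\hat\nu^k(v^k,\cdot)_U+F'(u^k)-F'(u^{k+1}).$$
Here $\hat\nu^k$ is defined like $\nu^k$, with $F'(u^k)$ in place of $J$. Hence
$$\|\hat D_k\|\le C\big(\|d^k\|^\alpha+\|u^{k+1}-u^k\|^\alpha\big).$$

In regular steps and jumps this is at most $C\rho_k^\alpha$, and each such iteration reduces $\rho_k$ by at least the factor $\theta$. In the remaining iterations it is at most $C2^{-\alpha n_k}$, and each of them increases $n_k$. Therefore $\sum_k\|\hat D_k\|<\infty$.

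Since $\|\hat E_k\|_e\le2\varepsilon$, Lemma 3.2 gives $\limsup_k\|E_kv^k\|\le3\varepsilon$. The claim follows from Lemma 3.3, part 3). □

*Proof of Theorem 2.2.* **Proof of 1)–3):** Take $\beta:=\theta/c^2$ and let $\|E_0\|_e<\varepsilon$. If $\|q^0-\bar q\|<\delta_0:=\min\{r,\rho_*/c\}$, then all iterations are local and well-defined by Lemma 3.3.

It suffices to bound the number of repairs. Indeed, after the last repair we have $\rho_{k+1}\le\theta\rho_k$, so $q^k\to\bar q$ r-linearly by (5). Moreover, $\mu_k$ is then a positive constant, and it bounds $\tilde M_k$ from below by line 2. If $E_0$ is compact, Theorem 2.3 yields q-superlinear convergence.

*The general case.* Let $a_{m+1}(E_0)<\varepsilon$ and $N:=\lfloor m\|E_0\|^2/(\chi\varepsilon^2)\rfloor$. Choose $\delta\le\delta_0$ with

$$2C_1(c\delta)^\eta\Big(N+\frac1{1-\theta^\eta}\Big)\le\varepsilon.\tag{11}$$

As long as $n_k\le N$, Lemma 3.3 and (11) give $\sum_{i<k}\|D_i\|\le\varepsilon$. Suppose there were at least $N+1$ repairs. At each of the first $N+1$ of them, (8) and Lemma 3.3, part 3), would give $\|E_0w^{0,k}\|>15\varepsilon$. This contradicts Lemma 3.1, part 2).

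*The case of a Hölder continuous derivative.* By Lemma 3.4 we may take $\delta=\delta_0$.

*The case of a Hilbert space $V$.* Again take $\delta=\delta_0$. Choose $R$ with $\|R\|<\varepsilon$ such that $E_0-R$ has finite rank, and set
$$Z_k:=E_k-R,\qquad \zeta^k:=E_kv^k-\nu^k.$$
Then $Z_{k+1}=Z_k-\sigma_k\zeta^k(v^k,\cdot)_U$ and $\|Z_kv^k-\zeta^k\|\le2\varepsilon$. In the Hilbert–Schmidt norm we find

$$\begin{aligned}\|Z_{k+1}\|_{HS}^2-\|Z_k\|_{HS}^2&=-2\sigma_k(Z_kv^k,\zeta^k)_V+\sigma_k^2\|\zeta^k\|^2\\&\le-\chi\|\zeta^k\|^2+8\varepsilon\|\zeta^k\|\le-\frac\chi2\|\zeta^k\|^2+\frac{32\varepsilon^2}\chi.\end{aligned}$$

In a repair we have $\|\zeta^k\|\ge15\varepsilon/\chi$, so $\frac\chi2\|\zeta^k\|^2\ge64\varepsilon^2/\chi$. Summation gives
$$n_k\le\frac k2+\frac{\chi\|Z_0\|_{HS}^2}{64\varepsilon^2}.$$
Thus $\rho_k\le\theta^{k-n_k}\rho_0$ decays geometrically, and $\sum_k\|D_k\|<\infty$. Lemma 3.2 now gives $\limsup_k\|E_kv^k\|<\varepsilon$. By Lemma 3.3 there are finitely many repairs.

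**Proof of 4):** We may assume $\beta\le\theta/c^2$. Let $\varepsilon'$ be the corresponding $\varepsilon$, and let $\delta'\le\delta_0$ satisfy (11) with $N=0$. If the iterations before $k$ are regular steps, then
$$\|E_k\|\le\|E_0\|+\sum_{i<k}\|D_i\|\le2\varepsilon.$$
By Lemma 3.3, part 4), iteration $k$ is a regular step with $\|e^{k+1}\|\le\beta\|e^k\|$. Induction and Theorem 2.3 complete the proof. □

## 4. Applications

### 4.1. Regularized optimization problems

As in [8, Section 3.2.2] and [12], consider

$$\min_{u\in U}\ \Phi(u):=\hat f(u)+\frac\gamma2\|u\|_U^2+\varphi(u).\tag{POR}$$

Here $\gamma>0$, the function $\hat f$ is continuously differentiable and possibly nonconvex, and $\varphi$ is proper, convex and lower semicontinuous. Let $Q=V$ be continuously embedded in $U$, and set
$$F:=\nabla\hat f,\qquad G:=\operatorname{Prox}_{\varphi/\gamma},\qquad \hat G:=\gamma I,\qquad\partial\hat G(q):=\{\gamma I\}.$$
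The map $G$ is nonexpansive on $U$, and $u=G(q)$ is equivalent to $\gamma(q-u)\in\partial\varphi(u)$. The stationary points of (POR) are therefore exactly the points $G(\bar q)$ with $H(\bar q)=0$.

**Assumption 2.** *We require the following.*

- *$\Phi$ is bounded below.*
- *$F$ maps $U$ into $V$ and is Lipschitz continuous from $\operatorname{dom}\varphi$ to $V$.*
- *$F:U\to V$ has a locally Hölder continuous derivative, and every $F'(u)$ is compact.*
- *$\partial G(q)$ is a nonempty subset of $\mathcal L(Q,U)$ for every $q\in Q$.*

We globalize with the classical proximal gradient method. Let $L>0$ be a Lipschitz constant of $F:\operatorname{dom}\varphi\to U$. Starting from $x^0:=G(q^0)$, define

$$x^{j+1}:=\operatorname*{argmin}_{x\in U}\Big[(F(x^j),x)_U+\frac L2\|x-x^j\|_U^2+\frac\gamma2\|x\|_U^2+\varphi(x)\Big],\qquad \hat q^j:=-\frac{F(x^j)}\gamma.$$

**Lemma 4.1.** *Under Assumption 2 we have $\|\hat q^{j+1}-\hat q^j\|_Q\to0$ and $\|H(\hat q^j)\|_V\to0$.*

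*Proof.* Up to a constant, the minimized function majorizes $\Phi$ and agrees with it at $x^j$. By its strong convexity,
$$\Phi(x^{j+1})\le\Phi(x^j)-\tfrac{L+\gamma}2\|x^{j+1}-x^j\|_U^2.$$
Hence $x^{j+1}-x^j\to0$ in $U$, which implies the first claim.

The optimality condition reads $x^{j+1}=G\big(\hat q^j-\frac L\gamma(x^{j+1}-x^j)\big)$. It gives $G(\hat q^j)-x^j\to0$ in $U$. Thus $H(\hat q^j)=F(G(\hat q^j))-F(x^j)\to0$ in $V$. □

**Algorithm 3: Globalized method.** Run Algorithm 2 with $\rho=\|H(\cdot)\|_V$ and one change. In line 5, set $q^{k+1}:=\hat q^{n_k}$ if $\rho(\hat q^{n_k})\le\theta\rho_k$, and $q^{k+1}:=q^k$ otherwise.

Only one proximal gradient step is needed per repair.

**Theorem 4.2.** *Let Assumption 2 hold, let $q^0\in Q$, and let $B_0\in\mathcal L(U,V)$ be compact. Then Algorithm 3 is well-defined. Unless it stops at a root, the following holds.*

1) *We have $H(q^k)\to0$, and every accumulation point of $(q^k)$ is a root. Accumulation points exist if $F(\operatorname{dom}\varphi)$ is relatively compact in $V$.*

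2) *If Assumption 1 holds at an accumulation point $\bar q$, then there are finitely many repairs and $q^k\to\bar q$ q-superlinearly. If in addition $\sum_k\omega_k^2<\infty$, then (6) holds.*

*Proof.* The operator $\tilde M_k$ is a compact perturbation of $\gamma I$, so it is invertible whenever line 3 is reached.

**Proof of 1):** If $\rho_k\not\to0$, there are only finitely many regular steps and jumps. Then $n_k\to\infty$, and Lemma 4.1 forces a further jump. This is a contradiction. The other claims follow from the continuity of $H$ and from $\gamma q^k=H(q^k)-F(u^k)$.

**Proof of 2):** We first show $q^k\to\bar q$. By line 3, the regular steps with index at least $i$ have total length at most
$$\frac{\sqrt{\rho_i}}{\tau(1-\sqrt\theta)}.$$
If there are finitely many jumps, then $(q^k)$ is a Cauchy sequence and converges to $\bar q$.

Otherwise, let $\hat q^{j(k)}$ be the target of the last jump before iteration $k$. Then $j(k)\to\infty$ and $q^k-\hat q^{j(k)}\to0$. In particular, $\bar q$ is an accumulation point of $(\hat q^j)$. For large $j$, Lemma 4.1 and (4) show that $\|\hat q^j-\bar q\|\le r$ implies
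$$\|\hat q^{j+1}-\bar q\|\le2\kappa\|H(\hat q^j)\|+\|\hat q^{j+1}-\hat q^j\|\le r.$$
Hence $(\hat q^j)$ eventually stays in this ball, and it converges to $\bar q$ by (4). So does $(q^k)$.

If there were infinitely many repairs, then $\mu_k\to0$, and all late iterations would be local. As $E_0$ is compact and $\rho$ is an error indicator by Lemma 2.1, this contradicts Lemma 3.4. After the last repair, $\rho_k$ decays geometrically and $\mu_k$ is constant. Thus Theorem 2.3 applies. □

### 4.2. PDE-constrained optimal control

Both control problems of [8] have the following structure.

- The control space is $U=L^2(X)$ for a finite measure space $X$, and $G(q)(x)=\psi_x(q(x))$.
- There are measurable functions $c_1,\dots,c_l$ such that each $\psi_x$ is continuous, and affine with slope in $[0,1]$ on every component of $\mathbb R\setminus\{c_1(x),\dots,c_l(x)\}$.
- Every $M\in\partial G(q)$ is the multiplication by a function with values in $[0,1]$. This function equals $\psi_x'(q(x))$ wherever $q(x)\notin\{c_1(x),\dots,c_l(x)\}$.

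**Lemma 4.3.** *In this situation the following holds.*

1) *If $J\in\mathcal L(U,V)$ is compact and $(Jh,h)_U\ge0$ for all $h$, then the operators $JM+\gamma I$ are invertible with uniformly bounded inverses.*

2) *If $Q\hookrightarrow L^\infty(X)$ and $q^k\to\bar q$ q-superlinearly, then $\sum_k\omega_k^2<\infty$.*

*Proof.* **Proof of 1):** The argument is known, cf. [12] and [8, Lemma 3.4]. If $JMh+\gamma h=v$, then
$$\gamma\|Mh\|_U^2\le\gamma(h,Mh)_U\le(v,Mh)_U.$$
Hence $\gamma\|h\|_Q\le\|v\|_V+\|J\|\|v\|_U/\gamma$. The Fredholm alternative gives invertibility.

**Proof of 2):** Fix $x$, and let $m$ be the multiplier of $M_k$ at $x$. The remainder at $x$ is
$$R_k(x)=\int_{\bar q(x)}^{q^k(x)}(\psi_x'(t)-m)\,dt.$$
It vanishes if no $c_i(x)$ lies in the closed interval of integration. Otherwise, take the $c_i(x)$ in this interval that is closest to $q^k(x)$. The integrand vanishes between these two points, so $|R_k(x)|\le|c_i(x)-\bar q(x)|$.

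Let $t_k:=C_\infty\|e^k\|_Q$, where $C_\infty$ is the embedding constant. Then
$$\omega_k^2\le C_\infty^2\sum_{i=1}^l\int_X\frac{|c_i-\bar q|^2}{t_k^2}\,\mathbf 1_{\{|c_i-\bar q|\le t_k\}}\,dx .$$
From some $k_0$ on we have $t_{k+1}\le t_k/2$. The sum of each integrand over $k\ge k_0$ is therefore at most $4/3$ at every point. □

No strict complementarity condition enters part 2). In both problems below, $G$ is semismooth at every point of $Q$, as shown in [8, proofs of Lemmas 3.6 and 3.10]. Once Assumption 2 is verified, Assumption 1 at a root thus reduces to the uniform invertibility of $JM+\gamma I$.

#### 4.2.1. A semilinear elliptic problem

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain. Let $y_d\in L^2(\Omega)$ and $g\in W^{1,\infty}(\Omega)$, and let $u_a\le u_b$ be constants. With $U=L^2(\Omega)$, consider

$$\min_{u_a\le u\le u_b}\ \frac12\|y-y_d\|_{L^2}^2+\frac\gamma2\|u\|_{L^2}^2\quad\text{s.t.}\quad-\Delta y+y^3=gu,\quad y\in H_0^1(\Omega).\tag{OCE}$$

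Here $G$ is the pointwise projection onto $[u_a,u_b]$, and $\partial G$ is its pointwise Clarke derivative. Further, $F(u)=gp$, where $p\in H_0^1(\Omega)$ solves $-\Delta p+3y^2p=y-y_d$.

We take $Q=V=H_0^1(\Omega)$ or $Q=V=H_0^1(\Omega)\cap L^\infty(\Omega)$. In both cases $y\in L^\infty(\Omega)$, and $F:U\to V$ is twice continuously differentiable [8, Lemmas 3.6 and 3.8 and their proofs].

**Theorem 4.4.** *Apply Algorithm 3 to (OCE) with any $q^0\in Q$ and any compact $B_0$, and suppose that it does not stop at a root.*

1) *The sequence $(q^k)$ has accumulation points, and all of them are roots.*

2) *If one of them, $\bar q$, is regular, then there are finitely many repairs and $q^k\to\bar q$ q-superlinearly. Regularity holds, for example, if the associated state and adjoint state satisfy $6\bar y\bar p\le1$ a.e.*

3) *If, in addition, $B_0$ has finite rank and $Q=H_0^1(\Omega)\cap L^\infty(\Omega)$, then $\|q^k-\bar q\|_Q\le(C/\sqrt k)^k$ for all $k\ge1$, with $C$ depending on the run.*

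*Proof.* For $0\le w\in L^\infty(\Omega)$ let $S_w:=(-\Delta+w)^{-1}$, with Dirichlet boundary conditions. These operators are bounded uniformly in $w$ from $H^{-1}$ to $H_0^1$. By Stampacchia's estimate [5] they are also uniformly bounded from $L^2$ to $L^\infty$.

Since $y=S_{y^2}(gu)$ and $p=S_{3y^2}(y-y_d)$, both functions are bounded in $L^\infty$ as $u$ ranges over a bounded subset of $U$. Differentiation gives

$$F'(u)h=g\,S_{3y^2}\big((1-6yp)\,S_{3y^2}(gh)\big).\tag{12}$$

Hence $\|F'(u)h\|_V\le C\|gh\|_{H^{-1}}$, uniformly on bounded sets. In particular,
$$\|F(u)-F(\tilde u)\|_V\le C\|g(u-\tilde u)\|_{H^{-1}}$$
for admissible $u$ and $\tilde u$. As $L^2\hookrightarrow H^{-1}$ is compact, Assumption 2 holds and $F(\operatorname{dom}\varphi)$ is relatively compact.

Theorem 4.2 now gives 1) and the first claim of 2). If $6\bar y\bar p\le1$, then $J$ is positive semidefinite by (12), and Lemma 4.3, part 1), gives regularity.

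By the min-max principle and comparison with a cube containing $\Omega$, the $i$-th eigenvalue of $S_w$ on $L^2$ is at most $Ci^{-2/d}$. So (12) yields $a_i(J)\le Ci^{-2/d}$, and the same decay holds for $B_0-J$ if $B_0$ has finite rank. Since $2/d>\frac12$, the sequence $(\Lambda_k)$ is bounded. Part 3) follows from Lemma 4.3, part 2), and (6). □

#### 4.2.2. Sparse control of the heat equation

Let $\Omega$ be as above, let $I=(0,T)$, and let $\Omega_{\rm obs}\subset\Omega$ be measurable. The data are $y_d\in L^2(I\times\Omega_{\rm obs})$, $y_0,g_i\in L^2(\Omega)$, $\alpha_i>0$, $\beta_i\ge0$, and bounds $u_a\le u_b$ in $L^\infty(I)^N$. Consider

$$\begin{aligned}&\min_{u_a\le u\le u_b}\ \frac12\|y-y_d\|^2_{L^2(I\times\Omega_{\rm obs})}+\sum_{i=1}^N\Big(\frac{\alpha_i}2\|u_i\|_{L^2(I)}^2+\beta_i\|u_i\|_{L^1(I)}\Big)\\&\ \text{s.t.}\quad y_t-\Delta y=\sum_{i=1}^Ng_iu_i,\qquad y|_{I\times\partial\Omega}=0,\qquad y(0)=y_0.\end{aligned}\tag{OCP}$$

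Following [8, Section 3.3.2], we take $\gamma=1$, $Q=V=C([0,T])^N$, and $U=L^2(I)^N$ with weights $\alpha_i$. Then
$$F(u)_i(t)=\alpha_i^{-1}\int_\Omega g_i\,p(t)\,dx,$$
where $p$ solves $-p_t-\Delta p=\mathbf 1_{\Omega_{\rm obs}}(y-y_d)$ with zero boundary and terminal values.

The map $G$ is soft shrinkage with thresholds $\beta_i/\alpha_i$, followed by the projection onto the bounds. We use its pointwise generalized derivative from [8, (23)–(24)]. The problem is strongly convex, so it has a unique solution $\bar u$, and $H$ has a unique root $\bar q$.

**Theorem 4.5.** *Apply Algorithm 3 to (OCP) with any $q^0\in Q$ and any compact $B_0$. Then there are finitely many repairs, and the iterates either reach $\bar q$ or converge to $\bar q$ q-superlinearly. If $B_0$ has finite rank, in particular if $B_0=0$, then*
$$\|u^k-\bar u\|_{L^\infty(I)^N}\le\|q^k-\bar q\|_Q\le\big(C/\sqrt k\big)^k\qquad(k\ge1),$$
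*with $C$ depending on the run.*

*Proof.* The map $F:U\to V$ is affine and continuous, and its derivative $J$ is positive semidefinite. Let $Sh$ be the state for the control $h$ and zero initial value. The energy estimate for the adjoint equation gives
$$\|Jh\|_V\le C\|Sh\|_{L^2(I\times\Omega)}.$$

Put $h^\sharp(t):=\int_0^th(s)\,ds$. Then $Sh=\partial_t(Sh^\sharp)$. Testing the equation for $Sh^\sharp$ with $Sh$ yields
$$\|Sh\|_{L^2(I\times\Omega)}\le C\|h^\sharp\|_U.$$

Divide $I$ into $m$ intervals of equal length. If $h$ has mean zero on each of them, then $\|h^\sharp\|_U\le(T/m)\|h\|_U$. These $h$ form a closed subspace of codimension $Nm$, so
$$a_{Nm+1}(J)\le C/m.$$

In particular $J$ is compact. Hence Assumption 2 holds, and $F(\operatorname{dom}\varphi)$ is relatively compact because $\operatorname{dom}\varphi$ is bounded. The root $\bar q$ is regular by Lemma 4.3, part 1). The first claim now follows from Theorem 4.2.

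If $B_0$ has finite rank, then $a_i(B_0-J)=O(1/i)$ and $(\Lambda_k)$ is bounded. Lemma 4.3, part 2), and (6) give the rate. The bound for the controls holds because $G$ is pointwise nonexpansive. □

**Remark 3.** Theorems 3.7 and 3.11 of [8] require both $q^0$ and $B_0$ to be accurate, and they do not quantify the superlinear rate. Theorem 4.5 covers $B_0=0$ for all $\alpha_i>0$. Its proof also shows that $\nabla^2\hat f$ is compact without the conditions on $\Omega_{\rm obs}$ and $y_d$ used in [8, Corollary 3.13].

## 5. Conclusions

For the hybrid method with repair steps, a compact initial operator error of any size is compatible with local q-superlinear convergence to a regular root. The price is a test on the Newton operator in each iteration and finitely many additional secant updates. With one proximal gradient step per repair, the method solves the parabolic control problem of [8] from every starting point.

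The analysis concerns the full-memory Broyden update. It does not cover the limited-memory, SR1, BFGS or trust-region variants tested in [8], and we have not evaluated the repair step numerically.

## A. Failure of the method without repairs

In both examples $Q=U=V=\mathbb R^2$ and $\bar q=0$. The map $G(q)=\max(q,0)$ acts componentwise, $\partial G$ is Clarke's Jacobian, and $\partial\hat G=\{\hat G'\}$. Every initial error is compact.

**Example 1 (breakdown for $B_0=0$).** Let
$$F(u)=Ku,\qquad K=\begin{pmatrix}10&-3\\-3&1\end{pmatrix},\qquad\hat G(q)=q.$$
This is (POR) for the minimization of $\frac12u^T(K+I)u$ over $u\ge0$. Since $K$ is positive definite, Assumption 1 holds by Lemma 4.3.

Start Algorithm 1 with $B_0=0$, $\sigma_0=1$ and $q^0=t(1,2)^T$, where $t>0$. Then $q^1=t(-4,1)^T$ and $d^0=-t(1,1)^T$. With $M_1=\operatorname{diag}(0,1)$ we obtain
$$B_1=\frac12\begin{pmatrix}7&7\\-2&-2\end{pmatrix},\qquad\tilde M_1=\begin{pmatrix}1&7/2\\0&0\end{pmatrix},\qquad H(q^1)=t\begin{pmatrix}-7\\2\end{pmatrix}.$$
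The second linear system has no solution, however small $t$ is.

**Example 2 (linear convergence and cycling).** Let $\lambda\in(0,1]$, $F(u)=u$, $B_0=-I$, and
$$\hat G(q)=\begin{pmatrix}q_1+q_2^2\,(q_1+\lambda q_2/2)\\q_2+q_1^2\,(q_2+\lambda q_1/2)\end{pmatrix}.$$
Assumption 1 holds because $\hat G'(0)=I$ and the elements of $\partial G$ are diagonal with entries in $[0,1]$.

At $q^0=(x,0)^T$ with $x<0$, choose $M_0=\operatorname{diag}(0,1)$. Then
$$\tilde M_0=\begin{pmatrix}1&0\\\frac32\lambda x^2&x^2\end{pmatrix},\qquad H(q^0)=\begin{pmatrix}x\\\frac12\lambda x^3\end{pmatrix},\qquad q^1=\begin{pmatrix}0\\\lambda x\end{pmatrix}.$$
As $G(q^0)=G(q^1)=0$, we have $B_1=B_0$. The computation now repeats with the coordinates exchanged. Thus, for every choice of $(\sigma_k)$,
$$\|q^{k+1}\|=\lambda\|q^k\|,\qquad\|H(q^{k+1})\|\le\lambda\|H(q^k)\|.$$

For $\lambda=1$, Algorithm 1 cycles arbitrarily close to the root. For $\lambda\le\theta$, $\rho=\|H(\cdot)\|$ and small $|x|$, all steps pass the tests in line 3 of Algorithm 2, yet the convergence is only linear. Hence neither line 2 of Algorithm 2 nor the lower bound on $\tilde M_k$ in Theorem 2.3 can be omitted.

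## References

[1] A. Griewank. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces. *SIAM J. Numer. Anal.*, 24:684–705, 1987.

[2] J. Han and D. Sun. Newton and quasi-Newton methods for normal maps with polyhedral sets. *J. Optim. Theory Appl.*, 94:659–676, 1997.

[3] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626, 2024.

[4] C. T. Kelley and E. W. Sachs. A new proof of superlinear convergence for Broyden's method in Hilbert space. *SIAM J. Optim.*, 1:146–150, 1991.

[5] D. Kinderlehrer and G. Stampacchia. *An Introduction to Variational Inequalities and Their Applications.* SIAM, 2000.

[6] D.-H. Li and M. Fukushima. Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP. *Ann. Oper. Res.*, 103:71–97, 2001.

[7] D. Lin, H. Ye, and Z. Zhang. Explicit superlinear convergence rates of Broyden's methods in nonlinear equations. arXiv:2109.01974, 2021.

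[8] F. Mannel and A. Rund. A hybrid semismooth quasi-Newton method. Part 2: Applications. SFB-Report 2018-006, Graz, 2018.

[9] F. Mannel and A. Rund. A hybrid semismooth quasi-Newton method for structured nonsmooth operator equations in Banach spaces. *J. Convex Anal.*, 29:183–204, 2022.

[10] J. J. Moré and J. A. Trangenstein. On the global convergence of Broyden's method. *Math. Comp.*, 30:523–540, 1976.

[11] W. Ouyang and A. Milzarek. A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. *Math. Program.*, 212:389–435, 2025. Extended version: arXiv:2106.09340.

[12] K. Pieper. *Finite element discretization and efficient numerical solution of elliptic and parabolic sparse control problems.* PhD thesis, Technische Universität München, 2015.

[13] M. J. D. Powell. A hybrid method for nonlinear equations. In P. Rabinowitz, editor, *Numerical Methods for Nonlinear Algebraic Equations.* Gordon and Breach, 1970.

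[14] E. W. Sachs. Broyden's method in Hilbert space. *Math. Program.*, 35:71–82, 1986.

[15] A. Themelis and P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955, 2016.

[16] S. Wang, J. Fadili, and P. Ochs. Global non-asymptotic super-linear convergence rates of regularized proximal quasi-Newton methods on non-smooth composite problems. arXiv:2410.11676, 2024.

[17] H. Zeng, W. Ouyang, and A. Milzarek. A linesearch-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization. arXiv:2602.13000, 2026.
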